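# On positivity of the volatility and the limits of pseudo-maximum likelihood estimation for LARCH-processes

Claude

*Autonomous unpublished manuscript*

Beran and Schützner [*Bernoulli* **15** (2009) 1057–1081] estimate long-memory LARCH processes by a pseudo-likelihood in which a constant $\epsilon>0$ is added to the conditional variance $\sigma_t^2$. They note that asymptotic variances may vanish as $\epsilon\to0$ if $E(\sigma_t^{-2})=\infty$. We investigate when this happens. For a positive intercept and positive log-convex coefficients $b_j\sim cj^{d-1}$, with $0<d<\frac12$ and $\sum b_j^2<1$, we give an explicit necessary and sufficient condition for $\sigma_t$ to be almost surely positive. Under this condition, $-\ln P(\sigma_t\le\delta)$ is of exact order $\delta^{-(1-2d)/d}$. For $b_j=cj^{d-1}$, and under moment and smoothness assumptions on the innovations, no estimator then improves on the rate $\sqrt n$ in the local minimax sense. Moreover, the estimator with $\epsilon=0$ based on the infinite past is asymptotically normal, and in examples its covariance matrix is arbitrarily close to the lower bound. If the condition fails, and the innovations have a finite fourth moment and a density that is locally bounded below between the endpoints of its support, then the asymptotic covariance matrix tends to a matrix of rank one as $\epsilon\to0$.

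## 1. Introduction

In most models for conditional heteroskedasticity, the conditional variance is bounded away from zero by construction, and likelihood theory relies on this bound. The linear ARCH (LARCH) model of Robinson (1991) gives up the bound in exchange for leverage and long memory in volatility. Its equations are

$$X_t=\varepsilon_t\sigma_t,\qquad \sigma_t=a+\sum_{j=1}^\infty b_jX_{t-j}.\tag{1}$$

Throughout, we assume the following:

(A1) the $\varepsilon_t$ are i.i.d., their distribution has no atoms, $E(\varepsilon_t)=0$ and $E(\varepsilon_t^2)=1$;

(A2) $a>0$ and $b=\sum_{j\ge1}b_j^2<1$;

(A3) $b_j>0$ and $b_{j+1}^2\le b_jb_{j+2}$ for $j\ge1$, and $b_j\sim cj^{d-1}$ with $c>0$ and $0<d<\frac12$.

Assumption (A3) covers both $b_j=cj^{d-1}$ and FARIMA$(0,d,0)$ weights. We work with the stationary ergodic solution

$$\sigma_t=a+a\sum_{r\ge1}\ \sum_{1\le k_1<\dots<k_r}b_{k_1}b_{k_2-k_1}\cdots b_{k_r-k_{r-1}}\,\varepsilon_{t-k_1}\cdots\varepsilon_{t-k_r}\tag{2}$$

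(Giraitis *et al.* (2000), Beran and Schützner (2009)).

Small values of $\sigma_t^2$ are generally seen as an obstacle to the Gaussian pseudo-maximum likelihood estimator (PMLE). Francq and Zakoïan (2010) and Bardet (2023) therefore use least squares contrasts. Grublytė *et al.* (2017) work with a modified model in which the conditional variance has a positive lower bound. Beran and Schützner (2009), and Truquet (2014) for models of finite order, replace $\sigma_t^2$ by $\sigma_t^2+\epsilon$ and discuss the limit $\epsilon\to0$. Remark 3 of Beran and Schützner (2009) suggests that their central limit theorem can be improved indefinitely in this way, provided that $E(\sigma_t^{-2})=\infty$. It does not say when the proviso holds.

The purpose of this paper is to decide how far such an improvement can go. Let $-m$ and $M$ be the essential infimum and supremum of $\varepsilon_t$, so that $0<m,M\le\infty$. Put $B(z)=\sum_{j\ge1}b_jz^j$, with $B(z)=\infty$ for $z\ge1$. The answer depends on the following condition.

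(P) $m<\infty$ and

$$M\,B\Big(\frac1{(m+M)b_1}\Big)\ge1\quad\text{if }M<\infty,\qquad\qquad mb_1^2\le b_2\quad\text{if }M=\infty .$$

We show that (P) is necessary and sufficient for $\sigma_t>0$ almost surely. Under (P), we find the exact order of the logarithm of the lower tail of $\sigma_t$. In particular, all negative moments are finite. For $b_j=cj^{d-1}$, and under the conditions on $\varepsilon_t$ stated in Section 3, this leads to a dichotomy. If (P) holds, there is a non-degenerate information bound at the rate $\sqrt n$, and the PMLE based on the infinite past needs no smoothing. If (P) fails, the asymptotic variance of the estimator of $d$ tends to zero with $\epsilon$.

The closest earlier results on positivity are those of Koulikov (2002) and Giraitis *et al.* (2018), who construct non-negative long-memory sequences of ARCH$(\infty)$ type. In our notation, the underlying mechanism is that $\sigma_t\ge0$ if $1-1/(1+mB(z))$ has non-negative coefficients. Under (A3), this means $mb_1^2\le b_2$, which is strictly stronger than (P) whenever $M<\infty$. A related property of convolution kernels is studied by Alfonsi (2023). We are not aware of an earlier necessary and sufficient condition, sharp lower tail exponent or information bound for long-memory LARCH processes.

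Our main tool is a representation of $\sigma_t$ as the partition function of a renewal process with two types of steps. The idea of bounding the lower tail of a partition function by combining second moments with a concentration inequality is borrowed from the theory of disordered systems (Carmona and Hu (2002), Caravenna *et al.* (2017)).

Section 2 treats positivity and the distribution of $\sigma_t$ near zero. The consequences for estimation are derived in Section 3 and illustrated in Section 4. Section 5 contains final remarks, and auxiliary lemmas are proved in the Appendix. We write $\mathcal F_t=\sigma(\varepsilon_j,\,j\le t)$ and $\mu_4=E(\varepsilon_t^4)$. The letters $K,K_i,\kappa$ denote positive finite constants.

## 2. Positivity and behavior near zero

### 2.1. A renewal representation

Define the polynomials

$$Z(x_1,\dots,x_n)=1+\sum_{r\ge1}\ \sum_{1\le k_1<\dots<k_r\le n}b_{k_1}b_{k_2-k_1}\cdots b_{k_r-k_{r-1}}\,x_{k_1}\cdots x_{k_r},$$

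with $Z=1$ for $n=0$. They are affine in each variable and satisfy

$$Z(x_1,\dots,x_n)=1+\sum_{j=1}^nb_jx_jZ(x_{j+1},\dots,x_n).\tag{3}$$

By (2) and martingale convergence,

$$aZ(\varepsilon_{-1},\dots,\varepsilon_{-n})=E(\sigma_0\mid\varepsilon_{-1},\dots,\varepsilon_{-n})\to\sigma_0\quad\text{a.s.}\tag{4}$$

Let $s\in[0,1)$ be the unique solution of $B(s)=1/M$, where $1/\infty=0$. Put

$$u_k=\frac{\sum_{j\ge0}b_{k+1+j}s^j}{\sum_{j\ge0}b_{1+j}s^j},\qquad k\ge0 .$$

If $M=\infty$, then $u_k=b_{k+1}/b_1$. If $M<\infty$, then $u_k=M\sum_{j\ge1}b_{k+j}s^j$, so that

$$u_{k-1}/s=Mb_k+u_k\quad(k\ge1),\qquad\text{in particular}\quad 1/s=Mb_1+u_1.\tag{5}$$

For $M<\infty$, condition (P) says that $(m+M)b_1s\le1$. Hence, in both cases,

$$\text{(P)}\iff mb_1\le u_1.\tag{6}$$

By Lemma 1, there is a renewal process $\tau=\{0<\tau_1<\tau_2<\cdots\}$, which contains $0$, with $\mathbf P(k\in\tau)=u_k$. Bold symbols $\mathbf P,\mathbf E$ refer to $\tau$, and we write $f_j=\mathbf P(\tau_1=j)$. For $k\ge1$, let

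$$\xi_k=\begin{cases}b_1/u_1&\text{if }k\in\tau\text{ and }k-1\in\tau,\\ -1/M&\text{if }k\in\tau\text{ and }k-1\notin\tau,\\ 0&\text{if }k\notin\tau.\end{cases}$$

**Proposition 1.** *Under* (A3), *for every $M\in(0,\infty]$ and $x\in\mathbb R^n$,*

$$Z(x)=\mathbf E\,W(x),\qquad\text{where}\quad W(x)=\prod_{k=1}^n(1+\xi_kx_k).\tag{7}$$

**Proof.** Since $\mathbf P(k-1\in\tau,\,k\in\tau)=u_{k-1}u_1$, we have

$$\mathbf E\,\xi_k=b_1u_{k-1}-(u_k-u_1u_{k-1})/M .$$

For $M=\infty$, this equals $b_k$. For $M<\infty$, it equals $(u_{k-1}/s-u_k)/M=b_k$ by (5). Now $\xi_k$ vanishes unless $k\in\tau$, and it depends on $\tau\cap\{k-1,k\}$ only. The renewal property therefore gives

$$\mathbf E(\xi_{k_1}\cdots\xi_{k_r})=b_{k_1}b_{k_2-k_1}\cdots b_{k_r-k_{r-1}}$$

for $k_1<\dots<k_r$. Expanding the product in (7) completes the proof. $\square$

### 2.2. The criterion

**Theorem 1.** *Under* (A1)–(A3), *$\sigma_t\ge0$ almost surely if and only if* (P) *holds.*

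**Proof.** Under (P), every factor of $W(x)$ is non-negative for $-m\le x_k\le M$, by (6). Hence $\sigma_0\ge0$ by (7) and (4).

Suppose that (P) fails. We claim that there are $n$ and $x^*\in(-m,M)^n$ with

$$x_1^*<0,\qquad x_2^*,\dots,x_n^*\ge0,\qquad Z(x^*)<0.\tag{8}$$

If $m=\infty$, take $n=1$. If $m<\infty=M$, note that

$$Z(x_1,x_2)=1+b_1x_1+(b_2+b_1^2x_1)x_2,$$

and take $-m<x_1^*<-b_2/b_1^2$ and $x_2^*$ large.

If $m$ and $M$ are both finite, let $z_n=Z(M,\dots,M)$ with $n$ arguments. By (3),

$$\sum_{n\ge0}z_nw^n=\frac1{(1-w)(1-MB(w))}<\infty\qquad(0\le w<s).$$

Since $(m+M)b_1s>1$, the inequality $z_{n+1}\ge(m+M)b_1z_n$ cannot hold for all $n\ge0$. For some $n$, therefore, (3) gives

$$Z(-m,M,\dots,M)=z_{n+1}-(m+M)b_1z_n<0,$$

and (8) follows by continuity.

If $\sigma_0$ were non-negative, then (4) and continuity would give $Z\ge0$ on the support of $(\varepsilon_{-1},\dots,\varepsilon_{-n})$. As $Z$ is affine in each variable, it would be non-negative on $(-m,M)^n$. This contradicts (8). $\square$

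***Remark 1.*** By (A3), $b_{j+1}/b_j$ increases to $1$ and is not constant. Hence $u_1\ge b_2/b_1$, with strict inequality if $M<\infty$. For $b_j=cj^{d-1}$, a simple sufficient condition for (P) is therefore $mc\le2^{d-1}$.

### 2.3. The distribution of the volatility near zero

When (P) fails, we use the following assumption.

(D) $\varepsilon_t$ has a density that is bounded away from zero on every compact subset of $(-m,M)$.

**Theorem 2.** *Assume* (A1)–(A3).

(a) *If* (P) *holds, then there are $K_1,K_2>0$ such that, for all sufficiently small $\delta>0$,*

$$\exp\{-K_1\delta^{-(1-2d)/d}\}\le P(\sigma_t\le\delta)\le\exp\{-K_2\delta^{-(1-2d)/d}\}.$$

*In particular, $\sigma_t>0$ almost surely and $E(\sigma_t^{-q})<\infty$ for all $q>0$.*

(b) *If* (P) *fails and* (D) *holds, then $\liminf_{\delta\to0}\delta^{-1}P(|\sigma_t|\le\delta)>0$. In particular, $E(|\sigma_t|^{-1})=E(\sigma_t^{-2})=\infty$.*

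**Proof.** Part (b) follows from Lemma 3. We prove the two inequalities in (a).

*Upper bound.* Let $N$ be large and put

$$p_N=\mathbf P(N<\tau_1\le2N),\qquad \mathbf P_N=\mathbf P(\,\cdot\mid N<\tau_1\le2N).$$

By Lemma 1, $p_N\sim\kappa N^{-d}$. Equip $I^n$, where $I=[-m,M]\cap\mathbb R$, with the law of $(\varepsilon_{-1},\dots,\varepsilon_{-n})$. On this space, define

$$Y(x)=\mathbf E_NW(x),\qquad Y_k(x)=\mathbf E_N\big(W(x)1\{k\in\tau\}\big),\quad1\le k\le n .$$

Since $W\ge0$, we have $Z\ge p_NY$ and $Y_k\ge0$. Moreover, $W(x)=W(y)$ whenever $\tau$ avoids the set $\{k:x_k\ne y_k\}$. Hence

$$Y(y)\ge Y(x)-\sum_{k:\,x_k\ne y_k}Y_k(x),\qquad x,y\in I^n.\tag{9}$$

By Lemma 2, $E(Y)=1$, and both $\operatorname{var}(Y)$ and $\sum_kE(Y_k^2)$ are at most $K_0N^{2d-1}$, uniformly in $n$. Put

$$\mathcal G=\Big\{Y\ge\tfrac34,\ \sum_kY_k^2\le4K_0N^{2d-1}\Big\},\qquad\mathcal A=\{Y\le\tfrac12\}.$$

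The inequalities of Chebyshev and Markov give $P(\mathcal G)\ge\frac12$ for all large $N$ and all $n$.

The convex distance inequality (Talagrand (1995), Section 4.1) states that, for any product probability measure and $\lambda>0$,

$$P(\mathcal A)\,P\{x:d_T(x,\mathcal A)\ge\lambda\}\le e^{-\lambda^2/4},\qquad d_T(x,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{y\in\mathcal A}\sum_{k:\,x_k\ne y_k}\alpha_k .$$

For $x\in\mathcal G$, take $\alpha_k=Y_k(x)(4K_0N^{2d-1})^{-1/2}$. Then (9) shows that $d_T(x,\mathcal A)\ge N^{1/2-d}/(8K_0^{1/2})$. Thus

$$P(Z\le p_N/2)\le P(\mathcal A)\le2\exp\{-N^{1-2d}/(256K_0)\}.$$

By (4) and Fatou's lemma, the same bound holds for $P(\sigma_0<ap_N/2)$. The upper bound follows by taking for $N$ the integer part of a small multiple of $\delta^{-1/d}$.

*Lower bound.* We first construct small deterministic arguments at which $Z$ is of order $N^{-d}$. The polynomial $Z$ does not depend on $M$, so in this step we may use the renewal process belonging to $M=\infty$. Let $z_k=Z(x_{k+1},\dots,x_N)$, with $z_k=1$ for $k\ge N$. Conditioning on $\tau_1$ in (7), and using $f_1=u_1$, we obtain

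$$z_k=\sum_{j\ge1}f_jz_{k+j}+b_1x_{k+1}z_{k+1},\qquad0\le k<N.\tag{10}$$

Fix $\gamma\in(d,\frac12)$ and a constant $A$ to be chosen below, and let $N^d\ge A$. Define

$$\phi_k=\min\{1,\,AN^{-d}+(k/N)^\gamma\},\qquad h_{k+1}=\frac{\sum_{j\ge1}f_j(\phi_{k+j}-\phi_k)}{b_1\phi_{k+1}}\ge0 .$$

Then $\phi_k=1$ for $k\ge N$, and $(\phi_k)$ solves (10) with $x_k=-h_k$. Backward induction gives

$$Z(-h_1,\dots,-h_N)=\phi_0=AN^{-d}.\tag{11}$$

We have $\phi_{k+j}-\phi_k\le\min\{1,(j/N)^\gamma\}$. Hence, by Lemma 1 and since $\gamma>d$,

$$h_k\phi_k\le b_1^{-1}\int_0^1\gamma y^{\gamma-1}\mathbf P(\tau_1>Ny)\,dy\le K_3N^{-d},$$

where $K_3$ does not depend on $A$. Let $\mu_+=E\max(\varepsilon_t,0)$ and choose $A=K_3/\mu_+$. For $1\le k\le N$, we have $\phi_k\ge\max\{AN^{-d},(k/N)^\gamma\}$. Since $\gamma<\frac12$, it follows that

$$0\le h_k\le\mu_+,\qquad\sum_{k=1}^Nh_k^2\le K_3^2N^{-2d}\sum_{k=1}^N(N/k)^{2\gamma}\le KN^{1-2d}.$$

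We now shift the means of the innovations to $-h_k$. Let $\chi(x)=P(\varepsilon_t>0)-1\{x>0\}$ and

$$\Lambda=\prod_{k=1}^N\big(1+h_k\chi(\varepsilon_{-k})/\mu_+\big).$$

This is a probability density, and $E(\Lambda^2)\le\exp(\sum h_k^2/\mu_+^2)\le\exp(KN^{1-2d})$. Under $\Lambda\,dP$, the $\varepsilon_{-k}$, $1\le k\le N$, are independent with means $-h_k$. By (4) and (11), $E(\Lambda\sigma_0)=aAN^{-d}$. As $\sigma_0\ge0$, the Markov and Cauchy–Schwarz inequalities give

$$\tfrac14\le\big[E\big(\Lambda1\{\sigma_0\le2aAN^{-d}\}\big)\big]^2\le\exp(KN^{1-2d})\,P(\sigma_0\le2aAN^{-d}).$$

Taking $N=\lceil(2aA/\delta)^{1/d}\rceil$ completes the proof. $\square$

***Remark 2.*** Under (P), the essential infimum of $\sigma_t$ is zero. The usual argument based on a lower bound for the conditional variance is thus not available, and Theorem 2(a) takes its place.

## 3. Estimation

### 3.1. Estimation with and without smoothing

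We adopt the parametric model of Beran and Schützner (2009). Let $\zeta$ denote the Riemann zeta function.

(B) $b_j(\theta)=cj^{d-1}$, and $\Theta$ is the set of all $\theta=(d,c,a)^T$ with $0\le d\le d_u$, $0\le c\le C\zeta(2-2d)^{-1/2}$ and $a_l\le a\le a_u$. Here $d_u<\frac12$, $C<1$ and $0<a_l<a_u<\infty$. The true value $\theta_0=(d_0,c_0,a_0)^T$ is an interior point of $\Theta$.

Then (A2) and (A3) hold at $\theta_0$, and (P) will always refer to $\theta_0$. Let $\sigma_t(\theta)=a+\sum_jb_j(\theta)X_{t-j}$. We use the version that is infinitely differentiable in $\theta$, with derivatives given by the differentiated series (Proposition 2 of Beran and Schützner (2009)). Write $\dot\sigma_t$ for its gradient at $\theta_0$.

For $\epsilon\ge0$, let $\hat\theta_{n,\epsilon}$ minimize $L_n(\theta)=n^{-1}\sum_{t=1}^nl_t(\theta)$ over $\Theta$, where

$$l_t(\theta)=\frac{X_t^2+\epsilon}{\sigma_t^2(\theta)+\epsilon}+\ln(\sigma_t^2(\theta)+\epsilon),$$

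and $l_t(\theta)=\infty$ if the denominator vanishes. The case $\epsilon=0$ is the unmodified PMLE. With $\omega_t=(\sigma_t^2+\epsilon)^{1/2}$, put

$$H_\epsilon=4E\Big(\frac{\sigma_t^2}{\omega_t^4}\dot\sigma_t\dot\sigma_t^T\Big),\qquad G_\epsilon=4(\mu_4-1)E\Big(\frac{\sigma_t^6}{\omega_t^8}\dot\sigma_t\dot\sigma_t^T\Big),\qquad\Sigma_\epsilon=H_\epsilon^{-1}G_\epsilon H_\epsilon^{-1}.$$

If $\mu_4<\infty$, then Lemmas 4 and 5 show that these matrices are finite and positive definite for $\epsilon>0$, and under (P) also for $\epsilon=0$.

Theorem 2 of Beran and Schützner (2009) gives asymptotic normality for $\epsilon>0$ under their condition

$$26^{1/2}(E|\varepsilon_t|^5)^{1/5}\,b^{1/2}<1.\tag{12}$$

The next result includes $\epsilon=0$ and does not use (12).

**Theorem 3.** *Assume* (A1), (B), *$\mu_4<\infty$ and $E|\ln\varepsilon_t^2|<\infty$. Suppose either that $\epsilon>0$, or that $\epsilon=0$ and* (P) *holds. Then $\hat\theta_{n,\epsilon}\to\theta_0$ almost surely and*

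$$n^{1/2}(\hat\theta_{n,\epsilon}-\theta_0)\xrightarrow{d}N(0,\Sigma_\epsilon).$$

**Proof.** For $\epsilon=0$, the function $L_n$ may have poles, so we use a one-sided expansion instead of uniform convergence. Put

$$r_t=\frac{\sigma_t}{\omega_t},\qquad e_t=r_t^2\varepsilon_t^2+1-r_t^2,\qquad\Delta_t=\frac{\sigma_t(\theta)-\sigma_t}{\omega_t},\qquad q_t=1+2r_t\Delta_t+\Delta_t^2 .$$

Then

$$l_t(\theta)-l_t(\theta_0)=e_t(q_t^{-1}-1)+\ln q_t\ \ge\ 1+\ln e_t-e_t.\tag{13}$$

The right-hand side is integrable, because $e_t$ lies between $\varepsilon_t^2$ and $1$. The left-hand side is a continuous function of $\theta$ with values in $(-\infty,\infty]$. Since $E(e_t\mid\mathcal F_{t-1})=1$, its expectation is $E(q_t^{-1}-1+\ln q_t)$, which is positive for $\theta\ne\theta_0$ by Lemma 4.

Consistency now follows by Wald's argument. By monotone convergence, every $\theta\ne\theta_0$ has a neighborhood over which the infimum of the left-hand side of (13) has positive expectation. Finitely many such neighborhoods cover the complement of a given open ball around $\theta_0$, and the ergodic theorem applies to each of them.

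Next, write

$$l_t(\theta)-l_t(\theta_0)=2r_t(1-e_t)\Delta_t+\{1-e_t+(4e_t-2)r_t^2\}\Delta_t^2+R_t,\tag{14}$$

and let $V_t=K(1+\varepsilon_t^2+|\ln\varepsilon_t^2|)$ with $K$ large. If $|\Delta_t|\le\frac14$, Taylor's formula gives $|R_t|\le V_t|\Delta_t|^3$. Using (13) for $|\Delta_t|>\frac14$, we obtain in all cases

$$R_t\ge-V_t\Delta_t^2\min(1,|\Delta_t|).$$

Let $\tilde U_t=U_t/\omega_t$, with $U_t$ from Lemma 5. This variable is square integrable and independent of $V_t$. For small $h=\theta-\theta_0$,

$$|\Delta_t|\le\|h\|\tilde U_t,\qquad|\Delta_t-h^T\dot\sigma_t/\omega_t|\le\|h\|^2\tilde U_t .$$

We average the three terms in (14) over $t$.

The average of the first term vanishes at $\theta_0$, and its gradient there is

$$S_n=\frac2n\sum_{t=1}^n(1-\varepsilon_t^2)\frac{\sigma_t^3}{\omega_t^4}\dot\sigma_t .$$

Its Hessian is an average of centered continuous random functions with an integrable envelope. It therefore tends to zero uniformly on $\Theta$, by the uniform ergodic theorem.

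The coefficient of $\Delta_t^2$ has conditional mean $2r_t^2$. The average of the second term is thus $\frac12h^T(H_\epsilon+o(1))h+O(\|h\|^3)$ almost surely.

For $\|h\|\le\eta$, the average of $R_t$ is at least $-\|h\|^2$ times an average that converges to $E[V_t\tilde U_t^2\min(1,\eta\tilde U_t)]$. This limit tends to zero with $\eta$.

Consequently, for every random sequence $h_n\to0$ in probability,

$$L_n(\theta_0+h_n)-L_n(\theta_0)\ge h_n^TS_n+\tfrac12h_n^TH_\epsilon h_n+o_P(\|h_n\|^2).\tag{15}$$

If $h_n=O_P(n^{-1/2})$, then (15) holds with equality, because $\max_{t\le n}\tilde U_t=o_P(n^{1/2})$.

The central limit theorem for stationary ergodic martingale differences gives $n^{1/2}S_n\xrightarrow{d}N(0,G_\epsilon)$. For $h_n=\hat\theta_{n,\epsilon}-\theta_0$, the left-hand side of (15) is not positive, so $h_n=O_P(n^{-1/2})$. Comparison with $h_n^*=-H_\epsilon^{-1}S_n$ then yields $(h_n-h_n^*)^TH_\epsilon(h_n-h_n^*)=o_P(n^{-1})$. This proves the theorem. $\square$

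### 3.2. The limit of vanishing smoothing

**Theorem 4.** *Assume* (A1), (B) *and $\mu_4<\infty$.*

(a) *If* (P) *holds, then $\Sigma_0=(\mu_4-1)H_0^{-1}$ is positive definite, $\Sigma_\epsilon-\Sigma_0$ is positive semidefinite for all $\epsilon>0$, and $\Sigma_\epsilon\to\Sigma_0$ as $\epsilon\to0$.*

(b) *If* (P) *fails and* (D) *holds, then, as $\epsilon\to0$,*

$$\Sigma_\epsilon\to\frac{\mu_4-1}4\,vv^T,\qquad v=(0,c_0,a_0)^T.$$

*The diagonal entry of $\Sigma_\epsilon$ that belongs to $d$ is $O(\epsilon^{1/2})$.*

**Proof.** (a) By Lemmas 4 and 5, $H_0$ is finite and positive definite, and $\mu_4>1$ by (A1). Dominated convergence gives $H_\epsilon\to H_0$ and $G_\epsilon\to G_0=(\mu_4-1)H_0$. The vectors $2\sigma_t^3\dot\sigma_t/\omega_t^4$ and $2\dot\sigma_t/\sigma_t$ have second moment matrices $G_\epsilon/(\mu_4-1)$ and $H_0$, and mixed moment matrix $H_\epsilon$. The matrix Cauchy–Schwarz inequality gives $G_\epsilon\ge(\mu_4-1)H_\epsilon H_0^{-1}H_\epsilon$, that is, $\Sigma_\epsilon\ge\Sigma_0$.

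(b) Let $D_t=\sum_{j\ge2}b_j\ln(j)X_{t-j}$ and $\Psi_t=(D_t,1)^T$. Let $T$ be the matrix with columns $(1,0,0)^T$, $(0,0,1)^T$ and $v$. Then $T^T\dot\sigma_t=(\Psi_t^T,\sigma_t)^T$. Put $\tilde G=T^TG_\epsilon T$ and

$$\tilde H=T^TH_\epsilon T=\begin{pmatrix}A_\epsilon&w_\epsilon\\ w_\epsilon^T&4E(\sigma_t^4/\omega_t^4)\end{pmatrix},$$

where $A_\epsilon=4E(\sigma_t^2\omega_t^{-4}\Psi_t\Psi_t^T)$ and $w_\epsilon=4E(\sigma_t^3\omega_t^{-4}\Psi_t)$.

If $\epsilon^{1/2}\le|\sigma_0|\le2\epsilon^{1/2}$, then $\sigma_0^2/\omega_0^4\ge1/(25\epsilon)$. Since $\Psi_0$ is $\mathcal F_{-2}$-measurable, Lemma 3 gives, for small $\epsilon$,

$$A_\epsilon\ge\kappa\epsilon^{-1/2}E(\Psi_0\Psi_0^T1_\Gamma).$$

The last matrix is positive definite, because $P(\Gamma)>0$ and $D_0$ has no atoms (Lemma 4). Hence $A_\epsilon^{-1}=O(\epsilon^{1/2})$.

For $\lambda\in\mathbb R^2$ and $\delta>0$, splitting the expectation at $|\sigma_t|=\delta$ gives

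$$|\lambda^Tw_\epsilon|\le2(\lambda^TA_\epsilon\lambda)^{1/2}P(|\sigma_t|\le\delta)^{1/2}+4\delta^{-1}\|\lambda\|E\|\Psi_t\|.$$

Divide by $(\lambda^TA_\epsilon\lambda)^{1/2}$, take the supremum over $\lambda$, and let first $\epsilon$ and then $\delta$ tend to zero. Since $\sigma_t\ne0$ almost surely, we obtain $A_\epsilon^{-1/2}w_\epsilon\to0$. With $Q=\operatorname{diag}(A_\epsilon^{-1/2},1)$, it follows that

$$Q\to\operatorname{diag}(0,0,1),\qquad Q\tilde HQ\to\operatorname{diag}(1,1,4).$$

The matrix $Q\tilde GQ$ is bounded, because $0\le G_\epsilon\le(\mu_4-1)H_\epsilon$. Its last diagonal entry is $4(\mu_4-1)E(\sigma_t^8/\omega_t^8)$, which tends to $4(\mu_4-1)$. Therefore

$$\tilde\Sigma:=Q(Q\tilde HQ)^{-1}(Q\tilde GQ)(Q\tilde HQ)^{-1}Q\to\operatorname{diag}\big(0,0,(\mu_4-1)/4\big),$$

and the upper left $2\times2$ block of $\tilde\Sigma$ is $O(\epsilon^{1/2})$. Both assertions follow from $\Sigma_\epsilon=T\tilde\Sigma T^T$. $\square$

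***Remark 3.*** Part (b) qualifies Remark 3 of Beran and Schützner (2009), according to which the asymptotic variance of $\hat a$ tends to zero if $E(\sigma_t^{-2})=\infty$. When $c$ is estimated as well, the limit is $(\mu_4-1)a_0^2/4>0$. The reason is that the zeros of $\sigma_t(\theta)$ depend on $d$ and $a/c$ only.

### 3.3. A lower bound

Theorem 4(a) shows that, under (P), only a limited gain can be had from the choice of $\epsilon$. We now give a bound that applies to all estimators. We need the following assumption.

(F) $E|\varepsilon_t|^q<\infty$ for some $q>2$, and $\varepsilon_t$ has a locally absolutely continuous density $g$ with $J=E[\psi^2(\varepsilon_t)]<\infty$, where $\psi(x)=-1-xg'(x)/g(x)$.

We consider two experiments, and write $E_\theta$ for expectations in either of them.

(E1) One observes $X_1,\dots,X_n$ from the stationary process with parameter $\theta$, together with all innovations $\varepsilon_t$, $t\le0$.

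(E2) One observes $(X_t)_{t\le n}$. The initial values $(X_t)_{t\le0}$ have the stationary law belonging to $\theta_0$, and $X_1,\dots,X_n$ are generated from them by (1) with parameter $\theta$.

Every estimator that can be computed from a finite stationary sample is available in (E1). The estimators $\hat\theta_{n,\epsilon}$, which condition on the infinite past, are available in (E2).

**Theorem 5.** *Assume* (A1), (B), (F) *and* (P). *Let $\ell:\mathbb R^3\to[0,\infty)$ be continuous, with convex sublevel sets that are symmetric about the origin. In both experiments, every sequence of estimators $\tilde\theta_n$ satisfies*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\|\theta-\theta_0\|\le Rn^{-1/2}}E_\theta\,\ell\big(n^{1/2}(\tilde\theta_n-\theta)\big)\ \ge\ \int\ell\,dN\big(0,4J^{-1}H_0^{-1}\big),$$

*where $4J^{-1}H_0^{-1}$ is positive definite.*

**Proof.** By the local asymptotic minimax theorem (Hájek (1972); Theorem 3.11.5 in van der Vaart and Wellner (1996)), it suffices to prove local asymptotic normality at $\theta_0$, with rate $n^{1/2}$ and information matrix $\mathcal I=JH_0/4$. The matrix $H_0$ is finite and positive definite by Lemmas 4 and 5. Given Theorem 2(a), the argument follows the usual pattern for time series (see Drost *et al.* (1997)).

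Fix $h\in\mathbb R^3$ and let $\theta_n=\theta_0+n^{-1/2}h$. In both experiments, the data up to time $0$ have a law that does not depend on $\theta$. Given the earlier data, $X_t$ is distributed as $\sigma_t^*(\theta)\varepsilon_t$. In (E2), $\sigma_t^*(\theta)=\sigma_t(\theta)$. In (E1),

$$\sigma_t^*(\theta)=a+\sum_{j<t}b_j(\theta)X_{t-j}+\sum_{j\ge t}b_j(\theta)X^\theta_{t-j},$$

where $X^\theta$ is the stationary solution with parameter $\theta$, computed from the observed innovations.

From now on, we work under $\theta_0$. By Lemma 5 and inequality (18) in its proof, there is a $p>2$ such that, in both experiments,

$$\|\sigma_t^*(\theta_n)-\sigma_t-n^{-1/2}h^T\dot\sigma_t\|_p\le K\big(n^{-1}+n^{-1/2}t^{d_u-1/2}\big).$$

Put $\Delta_{nt}=\sigma_t^*(\theta_n)/\sigma_t-1$. Hölder's inequality and Theorem 2(a) give

$$\sum_{t=1}^nE\big(\Delta_{nt}-n^{-1/2}h^T\dot\sigma_t/\sigma_t\big)^2\to0.\tag{16}$$

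Hence $\max_t|\Delta_{nt}|\to0$ and $J\sum_t\Delta_{nt}^2\to h^T\mathcal Ih$ in probability.

For $|\Delta|\le\frac12$, let

$$\eta_\Delta(x)=\Big\{\frac{g(x/(1+\Delta))}{(1+\Delta)g(x)}\Big\}^{1/2}-1,$$

and let $\eta_\Delta=0$ otherwise. Under (F), the scale family of $g$ is differentiable in quadratic mean with score $\psi$ (Hájek (1972)). Thus $E\psi(\varepsilon_t)=0$ and, as $\Delta\to0$,

$$E\big(\eta_\Delta(\varepsilon_t)-\tfrac12\Delta\psi(\varepsilon_t)\big)^2=o(\Delta^2),\qquad E\eta_\Delta(\varepsilon_t)=-\tfrac18J\Delta^2+o(\Delta^2).$$

Let $\eta_{nt}=\eta_{\Delta_{nt}}(\varepsilon_t)$ and $y_{nt}=n^{-1/2}\psi(\varepsilon_t)h^T\dot\sigma_t/\sigma_t$. Since $\Delta_{nt}$ is $\mathcal F_{t-1}$-measurable, these relations and (16) imply that, in probability,

$$\sum_tE\big[(\eta_{nt}-\tfrac12y_{nt})^2\mid\mathcal F_{t-1}\big]\to0,\qquad\sum_tE(\eta_{nt}\mid\mathcal F_{t-1})\to-\tfrac18h^T\mathcal Ih .$$

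By Lenglart's inequality, $\sum_t(\eta_{nt}-\frac12y_{nt})^2=o_P(1)$ and

$$\sum_t\eta_{nt}=\tfrac12\sum_ty_{nt}-\tfrac18h^T\mathcal Ih+o_P(1).$$

The ergodic theorem then gives $\sum_t\eta_{nt}^2\to\frac14h^T\mathcal Ih$ and $\max_t|\eta_{nt}|\to0$ in probability. On the event $\max_t|\Delta_{nt}|\le\frac12$, the log-likelihood ratio of $\theta_n$ to $\theta_0$ is

$$2\sum_t\ln(1+\eta_{nt})=\sum_ty_{nt}-\tfrac12h^T\mathcal Ih+o_P(1).$$

Finally, $\sum_ty_{nt}$ is linear in $h$ and converges in distribution to $N(0,h^T\mathcal Ih)$, by the martingale central limit theorem. $\square$

## 4. Examples

In the following examples, $b_j=cj^{d-1}$. The first two show that (P) is not an exceptional situation.

**Example 1.** Since $b\ge c^2\pi^2/6$, condition (12) implies $c<0.153$. By Remark 1, (P) then holds whenever $m\le3.26$. Thus, for standardized uniform, symmetric triangular or centered exponential innovations, $E(\sigma_t^{-2})$ is finite at *every* parameter value covered by Theorem 2 of Beran and Schützner (2009).

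**Example 2.** Let $m<\infty$. If $d$ is so close to $\frac12$ that $\zeta(2-2d)\ge4^{1-d}m^2$, then (A2) implies $mc\le2^{d-1}$. For innovations that are bounded below, sufficiently strong long memory therefore forces the volatility to be positive.

**Example 3.** For $k>1$, let $g(x)$ be proportional to $(1-x^2/(2k+3))^k$ on the interval $x^2\le2k+3$. Then (A1), (F) and the moment assumptions of Theorem 3 hold. The variable $y=\varepsilon_t^2/(2k+3)$ has a Beta$(\frac12,k+1)$ distribution, and $\psi(\varepsilon_t)=2ky/(1-y)-1$. This gives

$$\mu_4-1=\frac{4(k+1)}{2k+5},\qquad J=\frac{2k+1}{k-1}.$$

Under (P), for instance if $c(2k+3)^{1/2}\le2^{d-1}$, we obtain

$$\Sigma_0=\Big(1+\frac6{(k-1)(2k+5)}\Big)\,4J^{-1}H_0^{-1}.\tag{17}$$

For large $k$ and small $c$, the factor in (17) is arbitrarily close to one, and (12) holds as well. Hence, under the assumptions of Theorem 2 of Beran and Schützner (2009), the rate $\sqrt n$ cannot be improved in general. Nor can $\lim_{\epsilon\to0}\Sigma_\epsilon$ be reduced in general by any fixed factor.

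**Example 4.** The simulations of Beran and Schützner (2009) use $c=0.2$, $d\in\{0.1,0.2\}$ and normal innovations. Here (P) fails, and by Theorem 4(b) the asymptotic variance of the estimator of $d$ tends to zero with $\epsilon$.

Now keep the parameters, but use the bell-shaped density of Example 3 with $k=3$, so that $m=M=3$. The simple condition $mc\le2^{d-1}$ fails. However,

$$M\,B\Big(\frac1{(m+M)b_1}\Big)=3B(5/6)\ge0.6\ln6>1,$$

so (P) holds. By (17) and Theorem 5, no estimator has a local asymptotic minimax mean squared error for $d$ below $11/14$ of the asymptotic variance of the unmodified PMLE.

## 5. Final remarks

Under the assumptions of Theorem 4, the gain that is possible as $\epsilon\to0$ is governed by (P), which involves the innovations only through the two endpoints of their support. The results under (P) include the case of equality in (6).

Several questions remain. The estimators in Theorem 3 use the infinite past. Theorem 5 also applies to estimators based on a finite sample, but we do not claim that they can attain the bound. Theorems 2(b) and 4(b) use (D), and we do not know whether $E(\sigma_t^{-2})=\infty$ for every innovation distribution that violates (P). Finally, Theorem 2(a) identifies the exponent of the lower tail, but not whether $\delta^{(1-2d)/d}\ln P(\sigma_t\le\delta)$ converges.

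## Appendix

**Lemma 1.** *Assume* (A3) *and let $M\in(0,\infty]$.*

(a) *There is a renewal process $\tau$ with $\mathbf P(k\in\tau)=u_k$. Moreover, $u_k\sim\kappa_1k^{d-1}$ and $\mathbf P(\tau_1>k)\sim\kappa_2k^{-d}$.*

(b) *For large $N$, the probabilities $\tilde u_k=\mathbf P_N(k\in\tau)$ satisfy $\sum_{k\ge1}\tilde u_k^2\le KN^{2d-1}$.*

**Proof.** (a) The relation $u_k\sim\kappa_1k^{d-1}$ follows by dominated convergence. Hence $U(z)=\sum_{k\ge0}u_kz^k\sim K(1-z)^{-d}$ as $z\uparrow1$. Sums of log-convex sequences are log-convex, so $(u_k)_{k\ge0}$ is positive and log-convex, with $u_0=1$. For such sequences, the theorem of Kaluza (1928) states that $F(z)=1-1/U(z)=\sum_{j\ge1}f_jz^j$ has non-negative coefficients. Since $U(z)\to\infty$, we have $\sum f_j=1$. Thus $(u_k)$ is the renewal sequence of the distribution $(f_j)$. Furthermore,

$$\sum_{k\ge0}\mathbf P(\tau_1>k)z^k=\frac1{(1-z)U(z)}\sim K(1-z)^{d-1}.$$

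The last assertion follows from Karamata's Tauberian theorem for monotone sequences (Feller (1971), Section XIII.5).

(b) Let $u^{(2)}_l=\sum_{k=0}^lu_ku_{l-k}$. By (a), and since $0<d<\frac12$,

$$\sum_{k\ge0}u_ku_{k+l}\le K_1(1+l)^{2d-1}\le K_2u_l^{(2)},\qquad l\ge0 .$$

Comparing coefficients in $U'=F'U^2$ gives $\sum_{j\le i}jf_ju^{(2)}_{i-j}=iu_i$. Let $\pi_j=\mathbf P_N(\tau_1=j)$. Then $\pi_j\le jf_j/(Np_N)$ and $\tilde u_k=\sum_{j\le k}\pi_ju_{k-j}$. Therefore

$$\sum_{k\ge1}\tilde u_k^2\le2K_2\sum_i\pi_i\sum_{j\le i}\pi_ju^{(2)}_{i-j}\le2K_2\max_{N<i\le2N}\frac{iu_i}{Np_N}\le KN^{2d-1},$$

where we used $p_N\sim\kappa_2(1-2^{-d})N^{-d}$. $\square$

**Lemma 2.** *Under* (A1)–(A3), *the variables in the proof of Theorem 2 satisfy $E(Y)=1$ and*

$$\operatorname{var}(Y)+\sum_{k=1}^nE(Y_k^2)\le K_0N^{2d-1}$$

*for large $N$, where $K_0$ depends on neither $n$ nor $N$.*

**Proof.** For $S\subset\{1,\dots,n\}$, let $\xi_S=\prod_{k\in S}\xi_k$. The products $\prod_{k\in S}\varepsilon_{-k}$ are orthonormal. With respect to them, $Y$ has the coefficients $\mathbf E_N(\xi_S)$, and $Y_k$ has the coefficients $\mathbf E_N(\xi_S1\{k\in\tau\})$. In particular, $E(Y)=1$.

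If $k_1\ge1$ belongs to $\tau$, then $\tau_1$ is determined by $\tau\cap[0,k_1]$. The renewal property at $k_1$ therefore also holds under $\mathbf P_N$. With $K_1=\max(1,b_1/u_1,1/M)$ and $S=\{k_1<\dots<k_r\}$, we get

$$|\mathbf E_N(\xi_S)|\le K_1\tilde u_{k_1}b_{k_2-k_1}\cdots b_{k_r-k_{r-1}}.$$

Hence $\operatorname{var}(Y)\le K_1^2(1-b)^{-1}\sum\tilde u_k^2$.

For the $Y_k$, group the pairs $(k,S)$ according to the set $S\cup\{k\}=\{k_1<\dots<k_r\}$. Each group has $2r$ members. The bound just displayed applies to the $r$ pairs with $k\in S$ and to the pair with $k=k_1\notin S$. If $k=k_i\notin S$ with $i\ge2$, it applies with $b_{k_i-k_{i-1}}$ replaced by $u_{k_i-k_{i-1}}$. Thus

$$\sum_kE(Y_k^2)\le K_1^2\sum_{k\ge1}\tilde u_k^2\,\Big\{\sum_{r\ge1}(r+1)b^{r-1}+\sum_{j\ge1}u_j^2\sum_{r\ge2}(r-1)b^{r-2}\Big\}.$$

The expression in braces is finite, and Lemma 1(b) completes the proof. $\square$

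**Lemma 3.** *Assume* (A1)–(A3) *and* (D), *and suppose that* (P) *fails. Then there are $\kappa,\delta_0>0$ and an event $\Gamma\in\mathcal F_{-2}$ with $P(\Gamma)>0$ such that, for $0<\delta\le\delta_0$,*

$$P(\delta\le|\sigma_0|\le2\delta\mid\mathcal F_{-2})\ge\kappa\delta\quad\text{on }\Gamma .$$

**Proof.** Take $x^*\in(-m,M)^n$ as in (8). Then $Z(x^*)<0<Z(0,x_2^*,\dots,x_n^*)$. For $l>n$ and $0\le i\le l$, let $R_{i,l}=\sum_{j>l}b_{j-i}X_{-j}$. By (1),

$$\sigma_{-i}=a+R_{i,l}+\sum_{i<j\le l}b_{j-i}\varepsilon_{-j}\sigma_{-j},\qquad0\le i\le l .$$

Solving this triangular system gives $\sigma_0=\Phi_l(\varepsilon_{-1},\dots,\varepsilon_{-l})$, where $\Phi_l$ is a polynomial with $\mathcal F_{-l-1}$-measurable coefficients. For fixed $x\in\mathbb R^n$, the difference $\Phi_l(x,0,\dots,0)-aZ(x)$ is a linear combination of $R_{0,l},\dots,R_{n,l}$ whose coefficients do not depend on $l$. It therefore tends to zero in $L^2$ as $l\to\infty$.

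Fix a large $l$. With positive probability, the inequalities $\Phi_l(x_1^*,y)<0<\Phi_l(0,y)$ hold at $y=(x_2^*,\dots,x_n^*,0,\dots,0)$, and hence in a neighborhood of this point. By (D) and independence, they hold at $y=(\varepsilon_{-2},\dots,\varepsilon_{-l})$ with positive probability.

The function $x\mapsto\Phi_l(x,\varepsilon_{-2},\dots,\varepsilon_{-l})$ is affine with slope $b_1\sigma_{-1}$. Consequently, for large $K$, there is an event $\Gamma\in\mathcal F_{-2}$ of positive probability on which

$$\sigma_0=b_1\sigma_{-1}(\varepsilon_{-1}-\rho),\qquad K^{-1}\le b_1\sigma_{-1}\le K,\qquad\rho\in[x_1^*,0],$$

with $\rho$ measurable with respect to $\mathcal F_{-2}$. By (D), the density of $\varepsilon_{-1}$ is bounded below on a neighborhood of $[x_1^*,0]$. The assertion follows. $\square$

**Lemma 4.** *Under* (A1) *and* (B), *the following hold:*

(a) *$\sigma_t\ne0$ almost surely, and $D_t=\sum_{j\ge2}b_j\ln(j)X_{t-j}$ has no atoms;*

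(b) *if $\lambda^T\dot\sigma_t=0$ almost surely, then $\lambda=0$;*

(c) *if $\sigma_t^2(\theta)=\sigma_t^2$ almost surely, then $\theta=\theta_0$.*

**Proof.** We argue as in Lemmas 4 and 5 of Beran and Schützner (2009).

(a) Given $\mathcal F_{t-2}$, $\sigma_t$ is affine in $\varepsilon_{t-1}$ with slope $c_0\sigma_{t-1}$. Up to a null set, $\sigma_t=0$ therefore implies $\sigma_{t-1}=0$, and hence $\sigma_{t-j}=0$ for all $j\ge1$. But then (1) gives $\sigma_t=a_0\neq0$. So $\sigma_t\ne0$ almost surely. Given $\mathcal F_{t-3}$, $D_t$ is affine in $\varepsilon_{t-2}$ with non-zero slope, so it has no atoms.

(b) We have $\dot\sigma_t=(D_t,(\sigma_t-a_0)/c_0,1)^T$. Only the second component involves $\varepsilon_{t-1}$, so $\lambda_2=0$. Then (a) gives $\lambda_1=\lambda_3=0$.

(c) The sum $\sigma_t(\theta)+\sigma_t$ is affine in $\varepsilon_{t-1}$ with non-zero slope, so it is almost surely non-zero. Hence $\sigma_t(\theta)=\sigma_t$ almost surely. Taking the mean and variance of the difference gives $a=a_0$ and $b_j(\theta)=b_j(\theta_0)$ for all $j$. $\square$

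**Lemma 5.** *Assume* (A1), (B) *and $E|\varepsilon_t|^q<\infty$ for some $q>2$. Let $(X_t^\theta,\sigma_t^\theta)$ be the stationary solution with parameter $\theta$ and innovations $\varepsilon_t$, and let*

$$U_t=\sup_{\theta\in\Theta}\Big(\Big\|\frac{\partial\sigma_t(\theta)}{\partial\theta}\Big\|+\Big\|\frac{\partial^2\sigma_t(\theta)}{\partial\theta\,\partial\theta^T}\Big\|\Big).$$

*Then there is a $p>2$ such that $\|U_t\|_p<\infty$ and $\|X_t^\theta-X_t\|_p\le K\|\theta-\theta_0\|$ for $\theta\in\Theta$. Under* (P), *we also have $E(U_t^2/\sigma_t^2)<\infty$.*

**Proof.** For martingale differences $y_j$ and $p\ge2$, Rio (2009) proves that

$$\Big\|\sum_jy_j\Big\|_p^2\le(p-1)\sum_j\|y_j\|_p^2.\tag{18}$$

Since $C<1$, we can choose $p\in(2,q]$ with $\varrho=(p-1)^{1/2}\|\varepsilon_t\|_pC<1$. By (18) and induction, the term of order $r$ in (2) has $L^p$-norm at most $a\varrho^r$. Hence $\|\sigma_t^\theta\|_p\le a_u/(1-\varrho)$, and $\|\sum_j\alpha_jX_{t-j}\|_p\le K(\sum_j\alpha_j^2)^{1/2}$ for every square summable sequence $(\alpha_j)$.

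Let $g_i(d)=\sum_jj^{d-1}(\ln j)^iX_{t-j}$. Then

$$\sup_{0\le d\le d_u}|g_i(d)|\le|g_i(0)|+\int_0^{d_u}|g_{i+1}(y)|\,dy,$$

and the right-hand side belongs to $L^p$. This gives $\|U_t\|_p<\infty$. Next,

$$\sigma_t^\theta-\sigma_t=\{\sigma_t(\theta)-\sigma_t\}+\sum_jb_j(\theta)\varepsilon_{t-j}(\sigma^\theta_{t-j}-\sigma_{t-j}).$$

The map $\theta\mapsto(b_j(\theta))_{j\ge1}$ is Lipschitz in $\ell^2$. By (18) and stationarity,

$$\|\sigma_t^\theta-\sigma_t\|_p\le K\|\theta-\theta_0\|+\varrho\|\sigma_t^\theta-\sigma_t\|_p,$$

which proves the second assertion. The last one follows from Hölder's inequality and Theorem 2(a). $\square$
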